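\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\gen}{\mathrm{gen}}
\DeclareMathOperator{\Var}{Var}

\title{The Worst-Case Generalization Error of Iterative Algorithms\\ with Arbitrary Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adding noise to the updates of a learning algorithm limits overfitting. Pensia, Jog, and Loh (2018) quantified this effect for Gaussian noise. They left open the case of degenerate noise, such as noise on a sphere, and the problem of lower bounds. We address both for algorithms with $\Lambda$-Lipschitz update maps and bounded Lipschitz losses. For \emph{every} noise distribution $\nu$, we determine the dimension-free worst-case generalization error of full-batch algorithms up to a universal constant, for all sample sizes $n$, horizons $T$, and stepsizes. The formula yields a dichotomy governed by one number $\theta(\nu)\in[0,1]$. If $\Lambda^2\theta(\nu)<1$, the error is $O(\sqrt T/n)$, as for Gaussian noise. If $\Lambda^2\theta(\nu)>1$, overfitting can occur in $O(\log n)$ steps, as without noise. We compute $\theta$ for spheres and for all distributions on the line. In particular, perturbed SGD with spherical noise attains the Gaussian rate, whereas Rademacher noise, and even some noise with a bounded density, gives no protection in the worst case.
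\end{abstract}

\section{Introduction}

A learning algorithm typically minimizes an average loss over a training set, although its goal is a small expected loss on new data. The gap between the two is the generalization error. For non-convex losses in high dimension, one of the few general ways to control this gap is to inject noise into the updates. Building on the mutual information bounds of~\cite{RZ,XR}, Pensia, Jog, and Loh~\cite{PJL} proved such a guarantee for a broad class of algorithms with bounded updates and Gaussian noise. They closed with two problems. The first is to handle degenerate noise, such as the spherical noise of perturbed SGD~\cite{Ge}, for which their bound is infinite. The second is to prove lower bounds, since a large mutual information need not indicate overfitting. Behind both lies one question: which noise distributions prevent overfitting, and by how much?

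We answer this question for algorithms whose update maps are $\Lambda$-Lipschitz. This includes gradient descent with stepsize $\eta$ on a $\beta$-smooth non-convex loss, where $\Lambda=1+\eta\beta$. To each noise distribution $\nu$ we attach a concave function $\Gamma_\nu$, a version of Fisher information that is always finite. We show that a scalar recursion built from $\Gamma_\nu$ gives the full-batch generalization error, in the worst case over problems and dimensions, to within a factor of $14$. The slope $\theta(\nu)$ of $\Gamma_\nu$ along one axis separates two regimes. For $\Lambda>1$, the number of steps needed to overfit $n$ samples is
\[
\Theta(n^2)\quad\text{if }\Lambda^2\theta(\nu)<1,
\qquad\qquad
\frac{(2+o(1))\log n}{\log(\Lambda^2\theta(\nu))}\quad\text{if }\Lambda^2\theta(\nu)>1 .
\]
The sphere in $\R^d$ has $\theta=1/d$, while the uniform distribution on a Cantor set of positive measure has $\theta=1$. Finite differential entropy is therefore neither necessary nor sufficient for a dimension-free guarantee. We also show that the threshold is sharp for ordinary gradient descent with sparse Gaussian noise.

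The bound of~\cite{PJL} has been sharpened in several ways~\cite{BZV,Neg}, and rates of order $\sqrt T/n$ are known for Gaussian noise~\cite{Mou,LLQ}. The closest work on other noise is that of Wang, Gao, and Calmon~\cite{WGC}, who use $f$-divergences between translates of the noise, and Issa, Esposito, and Gastpar~\cite{IEG}, who use maximal leakage and assume a density. Neither approach benefits from spherical noise, whose translates are mutually singular. The bounds of Hardt et al.~\cite{HRS} and Neu et al.~\cite{Neu} need no injected noise, but pay either for the growth of perturbations along the path or for sensitivity to a virtual perturbation. Zhu et al.~\cite{Zhu} treat non-convex losses under dissipativity. On the side of lower bounds, Annamalai~\cite{Ann} shows that the usual privacy analysis of Gaussian noise is tight for the last iterate on non-convex losses. We know of no earlier matching bounds for general noise.

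Our upper bound splits a perturbation into a part absorbed by the noise and a residual carried to the next step. This idea underlies the asymptotic strong Feller estimates of Hairer and Mattingly~\cite{HM} and the shifted divergences of Feldman et al.~\cite{FMTT}. Gradient inequalities of the type we use are studied by Baudoin and Eldredge~\cite{BE}. The main new point is that the best such inequality is also \emph{attained} by a learning algorithm, for every noise distribution. The proof passes to large products, in the spirit of Gozlan's characterization of dimension-free concentration~\cite{Goz}.

Section~\ref{sec:setting} describes the algorithms and defines $\Gamma_\nu$. Section~\ref{sec:main} proves the upper and lower bounds and derives the dichotomy. Section~\ref{sec:examples} treats specific noise distributions, and Section~\ref{sec:conclusion} discusses limitations. Supporting results are proved in the Appendix.

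\section{Problem setting}\label{sec:setting}

We write $\|\cdot\|$ for the Euclidean norm and $\|X\|_p=(\E\|X\|^p)^{1/p}$ for a random vector $X$. The class $C_b^\infty$ consists of bounded smooth functions whose derivatives of all orders are bounded.

\subsection{Preliminaries}

Let $S=(z_1,\dots,z_n)\sim\mu^{\otimes n}$ be a sample from an instance space $\cZ$, and let $\ell:\R^d\times\cZ\to\R$ be a loss. Put $L_\mu(w)=\E_{Z\sim\mu}\ell(w,Z)$ and $L_S(w)=\frac1n\sum_i\ell(w,z_i)$. An algorithm with output $W$ has generalization error
\[
\gen=\E[L_\mu(W)-L_S(W)].
\]

\begin{assumption}\label{as:loss}
For every $z$, the function $\ell(\cdot,z)$ is $K$-Lipschitz and takes values in $[0,1]$.
\end{assumption}

\subsection{Generalization error bounds}

Let $\gamma_i$ be the supremum of $|\E\ell(W,z)-\E\ell(W',z)|$ over all $z$ and all pairs of fixed samples that differ only in entry $i$, where $W$ and $W'$ are the corresponding outputs. Exchanging $z_i$ with an independent copy gives the following standard fact.

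\begin{lemma}[cf.~\cite{BoE,HRS}]\label{lem:stab}
We have $|\gen|\le\frac1n\sum_{i=1}^n\gamma_i$.
\end{lemma}

\subsection{Class of learning algorithms}

Starting from a fixed $W_0$, the algorithm computes
\begin{equation}\label{eq:update}
W_t=g_t(W_{t-1})-\eta_t\sum_{i=1}^np_{t,i}F_t(W_{t-1},z_i)+\xi_t,\qquad 1\le t\le T,
\end{equation}
and outputs $W=W_T$. This is the update rule of~\cite{PJL}, with maps that may depend on time. As in that paper, $F_t$ need not be the gradient of $\ell$. Each $p_t$ is a probability vector fixed in advance. Random data-independent schedules are covered by conditioning. We speak of \emph{batch size $b$} if each $p_t$ is uniform on $b$ indices, and of \emph{full batch} if $b=n$.

The noise vectors are independent of each other and of $S$. We take $\xi_t\sim\nu_t^{\otimes m}$, where $\nu_t$ is an arbitrary probability distribution on $\R^k$ and $d=km$. Thus $k=1$ gives i.i.d.\ coordinates, and $m=1$ gives any distribution on $\R^d$.

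\begin{assumption}\label{as:update}
For all $t$ and $z$, we have $\sup_w\|F_t(w,z)\|\le L$, and the map $w\mapsto g_t(w)-\eta_tF_t(w,z)$ is $\Lambda$-Lipschitz.
\end{assumption}

Fix $n$, $T$, the distributions $\nu_t$, the weights $p_t$, and positive numbers $K,L,\Lambda,\eta_t$. The \emph{worst-case generalization error} $\gen^*$ is the supremum of $|\gen|$ over all $m$, $\cZ$, $\mu$, $\ell$, $W_0$, $g_t$, and $F_t$ satisfying Assumptions~\ref{as:loss} and~\ref{as:update}. It is the best possible bound that does not depend on $m$.

\subsection{The profile of a noise distribution}

\begin{definition}
Let $\xi\sim\nu$. For $x,y\ge0$, the \emph{profile} of $\nu$ is
\[
\Gamma_\nu(x,y)=\sup\Big\{\sum_j\|\E\nabla f_j(\xi)\|^2:\ \sum_j\Var f_j(\xi)\le x,\ \ \sum_j\E\|\nabla f_j(\xi)\|^2\le y\Big\},
\]
where the supremum is over finite families in $C_b^\infty$. The \emph{degeneracy} of $\nu$ is
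\[
\theta(\nu)=\lim_{x\downarrow0}\Gamma_\nu(x,1).
\]
\end{definition}

One may think of $f$ as a detector for a small shift of the noise. Its gain is $\|\E\nabla f\|$, its output has variance at most $x$, and its mean squared slope is at most $y$. Without the slope constraint, this is the Cram\'er--Rao characterization of Fisher information. The degeneracy is the squared gain of the best detector that has unit slope and almost no output noise.

\begin{lemma}\label{lem:profile}
The profile has the following properties.
\begin{enumerate}
\item[(a)] It is nondecreasing in each argument, homogeneous of degree one, and concave. For $x,y>0$, it is positive and $\theta(\nu)y\le\Gamma_\nu(x,y)\le y$. Also, $\Gamma_\nu(x,1)\to1$ as $x\to\infty$.
\item[(b)] $\Gamma_{\nu^{\otimes m}}=\Gamma_\nu$ for every $m$.
\item[(c)] If $\Var\langle u,\xi\rangle\le\sigma^2$ for some unit vector $u$, then $\Gamma_\nu(x,y)\ge\min\{x/\sigma^2,y\}$.
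\item[(d)] If $\|\E\nabla f(\xi)\|\le\kappa\sqrt{\Var f(\xi)}+\rho\|\nabla f(\xi)\|_2$ for all $f\in C_b^\infty$, then
\begin{equation}\label{eq:CR}
\sqrt{\Gamma_\nu(x,y)}\le\kappa\sqrt x+\rho\sqrt y\qquad\text{for all }x,y\ge0.
\end{equation}
\item[(e)] For every $\rho>\sqrt{\theta(\nu)}$, inequality~\eqref{eq:CR} holds with some finite $\kappa$.
\end{enumerate}
\end{lemma}

\section{Main results}\label{sec:main}

Let $\cV=\{v\in(0,\infty)^T:\sum_tv_t\le1\}$. For $v\in\cV$, define positive numbers backward in time by
\begin{equation}\label{eq:rec}
y_T=K^2,\qquad a_t=\Gamma_{\nu_t}(v_t,y_t),\qquad y_{t-1}=\Lambda^2a_t,
\end{equation}
and set
\[
\Delta_i(v)=L\sum_{t=1}^T\eta_t\,p_{t,i}\sqrt{a_t}.
\]
The vector $v$ divides the variance of the loss among the steps, and $\sqrt{a_t}$ measures the resulting sensitivity of the loss to the update at time $t$.

\subsection{Upper bound}

\begin{theorem}\label{thm:upper}
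Under Assumptions~\ref{as:loss} and~\ref{as:update}, we have $\gamma_i\le2\sup_{v\in\cV}\Delta_i(v)$ for every $i$. Consequently,
\[
\gen^*\le\frac2n\sum_{i=1}^n\sup_{v\in\cV}\min\{1,\Delta_i(v)\}.
\]
\end{theorem}

\begin{proof}
The second claim follows from the first, Lemma~\ref{lem:stab}, and $\gamma_i\le1$. Fix $z$ and two samples that differ in entry $i$. Write the corresponding updates as $W_t=\Phi_t^0(W_{t-1})+\xi_t$ and $W_t=\Phi_t^1(W_{t-1})+\xi_t$. Both maps are $\Lambda$-Lipschitz, and $\|\Phi_t^1-\Phi_t^0\|\le2L\eta_tp_{t,i}$ everywhere.

Convolve these maps and $\ell(\cdot,z)$ with a smooth probability density supported in a ball of radius $\delta$. This preserves all the stated bounds, and changes the final loss by an amount that tends to zero uniformly as $\delta\to0$. We may therefore assume that all these functions have bounded derivatives of every positive order.

For $\lambda\in[0,1]$, run the algorithm with $\Phi_t=(1-\lambda)\Phi_t^0+\lambda\Phi_t^1$, and let $X_t=\Phi_t(W_{t-1})$. Define functions in $C_b^\infty$ by
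\[
f_T=\ell(\cdot,z),\qquad h_t(x)=\E f_t(x+\xi_t),\qquad f_{t-1}=h_t\circ\Phi_t .
\]
Differentiating along the path, and conditioning the $t$th term on $W_0,\dots,W_{t-1}$, gives
\begin{equation}\label{eq:deriv}
\frac{d}{d\lambda}\E\ell(W_T,z)=\sum_{t=1}^T\E\big\langle\nabla h_t(X_t),(\Phi_t^1-\Phi_t^0)(W_{t-1})\big\rangle .
\end{equation}
The sequence $f_t(W_t)$ is a martingale with values in $[0,1]$, so $\sum_t\E\Var(f_t(W_t)\mid X_t)\le\frac14$. Hence
\[
v_t=\E\Var(f_t(W_t)\mid X_t)+\frac1{2T}
\]
defines an element of $\cV$. We claim that, for this $v$,
\begin{equation}\label{eq:claim}
\E\|\nabla f_t(W_t)\|^2\le y_t\qquad\text{and}\qquad\E\|\nabla h_t(X_t)\|^2\le a_t .
\end{equation}
The first inequality holds at $t=T$. Suppose it holds at $t$. Applying Lemma~\ref{lem:profile}(b) to the function $f_t(X_t+\cdot)$, we have
\[
\|\nabla h_t(X_t)\|^2\le\Gamma_{\nu_t}\Big(\Var(f_t(W_t)\mid X_t),\ \E\big[\|\nabla f_t(W_t)\|^2\mid X_t\big]\Big).
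\]
Since $\Gamma_{\nu_t}$ is concave and nondecreasing, it lies below a nondecreasing affine function that equals $a_t$ at the interior point $(v_t,y_t)$. Taking expectations gives the second inequality at $t$. The bound $\|\nabla f_{t-1}(W_{t-1})\|\le\Lambda\|\nabla h_t(X_t)\|$ then gives the first inequality at $t-1$, proving~\eqref{eq:claim}.

Thus the derivative~\eqref{eq:deriv} is at most $2\Delta_i(v)$ in absolute value. Take the supremum over $v$ and integrate over $\lambda$.
\end{proof}

\subsection{Lower bound}

The converse has the same form, with the supremum and the average interchanged.

\begin{theorem}\label{thm:lower}
For all noise distributions $\nu_1,\dots,\nu_T$ and all values of the other parameters,
\[
\gen^*\ge\frac3{20}\,\sup_{v\in\cV}\frac1n\sum_{i=1}^n\min\{1,\Delta_i(v)\}.
\]
\end{theorem}

The profile concerns infinitesimal shifts and constrains the slope only on average. The next lemma shows that, in high dimension, it is realized by a globally Lipschitz function that responds linearly to shifts in any prescribed range.

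\begin{lemma}\label{lem:readout}
Let $x,y,M,\delta>0$ and $a=\Gamma_\nu(x,y)$. For all sufficiently large $m$, with $\xi\sim\nu^{\otimes m}$, there exist a unit vector $e\in\R^{km}$, a $\sqrt y$-Lipschitz function $H:\R^{km}\to\R$, and a random variable $N=N(\xi)$ with mean zero and variance at most $x$, such that
\[
\mathbb P\Big(\sup_{|s|\le M}\big|H(\xi+se)-\sqrt a\,s-N\big|\le\delta\Big)\ge1-\delta .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $v\in\cV$ and $\delta\in(0,1)$, and set
\[
B=L\sum_t\eta_t\sqrt{a_t}+T\delta^{-1/2}+T\delta,\qquad M=\max_t\big(B/\sqrt{a_t}+\eta_tL\big).
\]
Apply Lemma~\ref{lem:readout} to each triple $(\nu_t,v_t,y_t)$, with a common $m$, to obtain $e_t$, $H_t$, and $N_t$.

Let $\mu$ be uniform on a finite set with $|\cZ|\ge n/\delta$. The parameter $w=(w^z)_{z\in\cZ}$ has one block $w^z\in\R^{km}$ for each instance, so the noise has distribution $\nu_t^{\otimes m|\cZ|}$. Let $F_t(w,z)$ equal $-Le_t$ in block $z$ and zero elsewhere. Let $g_1=0$, and define
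\[
g_t(w)^z=\frac{H_{t-1}(w^z)}{\sqrt{a_t}}\,e_t\quad(t\ge2),\qquad\ell(w,z)=1-\phi\big(H_T(w^z)\big),
\]
where $\phi(u)$ is $(u+2)/5$ clipped to $[0,1]$. The map $g_t$ acts separately on each block, with Lipschitz constant at most $\sqrt{y_{t-1}/a_t}=\Lambda$. The function $H_T$ is $K$-Lipschitz. Hence both assumptions hold.

Condition on $S$ and fix $z$. Put $c_t=\sum_{i:z_i=z}p_{t,i}$, $Y_0=0$, and $Y_t=H_t(W_t^z)$. Then
\[
W_t^z=\xi_t^z+s_te_t,\qquad s_t=Y_{t-1}/\sqrt{a_t}+\eta_tLc_t .
\]
Write $N_t=N_t(\xi^z_t)$. By Chebyshev's inequality and $\sum_tv_t\le1$, with probability at least $1-(T+1)\delta$ we have $\max_t|N_t|\le\delta^{-1/2}$ and all $T$ events of Lemma~\ref{lem:readout} occur. On this event, induction on $t$ gives $|s_t|\le M$,
\[
\big|Y_t-Y_{t-1}-L\eta_tc_t\sqrt{a_t}-N_t\big|\le\delta,
\]
and $|Y_t|\le B$. So $Y_T$ is within $T\delta$ of $L\sum_t\eta_tc_t\sqrt{a_t}+N$, where $N=\sum_tN_t$ has mean zero, variance at most one, and a distribution that depends on neither $z$ nor $S$.

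The first term is at least $\Delta_i(v)$ if $z=z_i$, and is zero if $z$ is not in the sample. A fresh instance lies in the sample with probability at most $\delta$. Since $\phi$ is nondecreasing and $1$-Lipschitz,
\[
\gen\ge\frac1n\sum_{i=1}^n\E\big[\phi(N+\Delta_i(v))-\phi(N)\big]-(4T+3)\delta .
\]
The event $|N|\le2$ has probability at least $\frac34$, and on it the bracket is at least $\frac15\min\{1,\Delta_i(v)\}$. The bracket is always nonnegative. Letting $\delta\to0$ completes the proof.
\end{proof}

\subsection{Consequences}

With full batches, $\Delta_i$ does not depend on $i$, and the two theorems match.

\begin{corollary}[Worst-case error]\label{cor:exact}
Let $V=L\sup_{v\in\cV}\sum_t\eta_t\sqrt{a_t}$. For full-batch algorithms,
\[
\frac3{20}\min\Big\{1,\frac Vn\Big\}\le\gen^*\le2\min\Big\{1,\frac Vn\Big\}.
\]
\end{corollary}

\begin{corollary}[Explicit bound]\label{cor:explicit}
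Suppose every $\nu_t$ satisfies~\eqref{eq:CR}, and let $Q=\sum_{j=0}^{T-1}(\rho\Lambda)^j$. Then for all $v\in\cV$,
\begin{equation}\label{eq:explicit}
\Delta_i(v)\le LQ\Big(\kappa\Big(\sum_t\eta_t^2p_{t,i}^2\Big)^{1/2}+\rho K\max_t\eta_tp_{t,i}\Big).
\end{equation}
In particular, if $\rho\Lambda<1$, every schedule with batch size $b$ satisfies
\begin{equation}\label{eq:batch}
|\gen|\le\frac{2L(\kappa+\rho K)}{1-\rho\Lambda}\sqrt{\frac1{nb}\sum_{t=1}^T\eta_t^2}.
\end{equation}
\end{corollary}

\begin{proof}
Unrolling~\eqref{eq:rec} gives
\[
\sqrt{a_t}\le\kappa\sum_{j=0}^{T-t}(\rho\Lambda)^j\sqrt{v_{t+j}}+\rho K(\rho\Lambda)^{T-t}.
\]
Multiply by $L\eta_tp_{t,i}$, sum over $t$, and apply Cauchy--Schwarz for each $j$ to obtain~\eqref{eq:explicit}. For~\eqref{eq:batch}, bound the maximum by the Euclidean norm, average over $i$, and use Jensen's inequality with $\sum_ip_{t,i}^2=1/b$.
\end{proof}

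\begin{corollary}[Dichotomy]\label{cor:dich}
Consider full-batch algorithms with $\eta_t=\eta$, $\nu_t=\nu$, and $\Lambda>1$. Let $\theta=\theta(\nu)$, and let $T^*(n)$ be the least $T$ for which $\gen^*\ge\frac1{10}$. Hold all parameters other than $n$ and $T$ fixed.
\begin{enumerate}
\item[(i)] If $\Lambda^2\theta<1$, then $V=\Theta(\sqrt T)$ and $T^*(n)=\Theta(n^2)$.
\item[(ii)] If $\Lambda^2\theta>1$, then $V=(\Lambda^2\theta)^{T/2+o(T)}$ and $T^*(n)=(2+o(1))\log n/\log(\Lambda^2\theta)$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Corollary~\ref{cor:exact}, it suffices to estimate $V$. Lemma~\ref{lem:profile}(e) and~\eqref{eq:explicit} give $V\le\eta LQ(\kappa\sqrt T+\rho K)$ for every $\rho>\sqrt\theta$. Taking $\rho$ close to $\sqrt\theta$ proves both upper bounds.

For the lower bound in (ii), Lemma~\ref{lem:profile}(a) gives $a_1\ge\theta K^2(\Lambda^2\theta)^{T-1}$. For (i), the same lemma gives $\Gamma_\nu(1,\Lambda^2c)/c\to\Lambda^2>1$ as $c\downarrow0$. Choose $c\in(0,K^2/\Lambda^2]$ with $\Gamma_\nu(1,\Lambda^2c)\ge c$, and take $v_t=1/T$. Backward induction gives $y_t\ge\Lambda^2c/T$ and $a_t\ge c/T$. Hence $V\ge\eta L\sqrt{cT}$.
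\end{proof}

\begin{remark}
When $\theta>0$, neither Lipschitz assumption can be dropped. Already at $T=2$ we have $V\ge\eta L\theta K\Lambda$, which is unbounded in each of $K$ and $\Lambda$.
\end{remark}

\begin{remark}
The bound~\eqref{eq:batch} also holds for a fixed convex combination $W=\sum_t\omega_tW_t$. In the proof of Theorem~\ref{thm:upper}, let $f_t$ and $h_t$ depend on the earlier iterates, and take gradients in the last argument. The only change is that now $\sqrt{y_t}=K\omega_t+\Lambda\sqrt{a_{t+1}}$, with $a_{T+1}=0$. Unrolling gives $\sqrt{a_t}\le\sum_j(\rho\Lambda)^j(\kappa\sqrt{v_{t+j}}+\rho K\omega_{t+j})$, and~\eqref{eq:explicit} follows as before.
\end{remark}

\section{Examples}\label{sec:examples}

We now compute or bound the profile in several cases. The stepsize and the noise distribution are constant in time throughout this section.

\subsection{SGLD and noiseless descent}

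For $\nu=N(0,\sigma^2I_k)$, we have $\E\nabla f(\xi)=\E[\xi f(\xi)]/\sigma^2$. So~\eqref{eq:CR} holds with $\kappa=1/\sigma$ and $\rho=0$, and Lemma~\ref{lem:profile} gives
\[
\Gamma_\nu(x,y)=\min\{x/\sigma^2,y\}.
\]
Inequality~\eqref{eq:batch} recovers the rate of~\cite{PJL} for $b=1$ and the rate of~\cite{Mou,LLQ} for $b=n$. If $\Lambda\ge1$ and $T\ge(K\sigma)^{-2}$, the choice $v_t=1/T$ shows that $V=\eta L\sqrt T/\sigma$, so the latter rate is optimal for this class.

Without noise, $\Gamma_\nu(x,y)=y$ and $V=\eta LK\sum_{j<T}\Lambda^j$. This is the bound obtained by tracking the distance between two runs, as in~\cite{HRS}. By Lemma~\ref{lem:profile}(a) and (c), every noise distribution with variance $\sigma^2$ per coordinate lies between these two extremes.

\subsection{Perturbed SGD}

Let $\xi$ be uniform on the sphere of radius $r$ in $\R^d$, where $d\ge2$ and $m=1$. Each coordinate has variance $\sigma^2=r^2/d$. Put $\zeta=\xi/r$. Integrating the tangential part of the gradient by parts gives
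\[
\E\nabla f(\xi)=\frac{d-1}r\,\E[f(\xi)\zeta]+\E[\langle\nabla f(\xi),\zeta\rangle\zeta].
\]
Since $\E\zeta=0$ and $\E\zeta\zeta^\top=I_d/d$, Cauchy--Schwarz shows that~\eqref{eq:CR} holds with $\kappa=1/\sigma$ and $\rho=1/\sqrt d$. A function equal to $w_1(\|w\|^2-r^2)$ near the sphere has variance zero and $\|\E\nabla f\|^2=\frac1d\E\|\nabla f\|^2$. Hence $\theta=1/d$.

For $\Lambda<\sqrt d$, inequality~\eqref{eq:batch} becomes
\[
|\gen|\le\frac{2\eta L}{1-\Lambda/\sqrt d}\Big(\frac1\sigma+\frac K{\sqrt d}\Big)\sqrt{\frac T{nb}} .
\]
As $d$ grows, this approaches the bound for Gaussian noise of the same variance, including the constant. The algorithm of Ge et al.~\cite{Ge} is the case $r=\eta$ and $\Lambda=1+\eta\beta$.

For Gaussian noise, drawing the batches at random improves $1/\sqrt{nb}$ to $1/n$~\cite{Mou,LLQ}. Spherical noise shares this improvement, up to a term exponentially small in $d/\Lambda^2$.

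\begin{theorem}\label{thm:sphere}
There are universal constants $c,C>0$ with the following property. Let the noise be spherical as above, and let each step average over $b$ indices drawn independently and uniformly. Suppose Assumptions~\ref{as:loss} and~\ref{as:update} hold, $1\le\Lambda\le c\sqrt d$, and $2\eta L\le b\sigma$. Then
\[
|\gen|\le\frac{C\eta L}n\left(\frac{\sqrt T+Te^{-d/(16\Lambda^2)}}\sigma+\frac K{\sqrt d}\right).
\]
\end{theorem}

\subsection{Noise with independent coordinates}

On the line, the degeneracy has a closed form. The set $U$ below is the one in Hamza's closability criterion for Dirichlet forms~\cite[Section~3.1]{FOT}, and the proof uses the duality argument behind tangent spaces of measures~\cite{BBS}.

\begin{proposition}\label{prop:line}
Let $\nu$ be a probability distribution on $\R$ whose absolutely continuous part has density $\pi$. Let $U$ be the largest open set on which $1/\pi$ is locally integrable. Then
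\[
\theta(\nu)=1-\int_U\pi(x)\,dx .
\]
\end{proposition}

A distribution with a lower semicontinuous density, such as the uniform distribution on an interval, has $\theta=0$. It therefore gives the rate $\sqrt T/n$ for every $\Lambda$, even if its Fisher information is infinite.

Every singular distribution on $\R$ has $\theta=1$. So does the uniform distribution on a nowhere dense compact set of positive measure, since then $U$ is empty. In these cases $\Gamma_\nu(x,y)=y$ for $x>0$, and $V$ is exactly the same as without noise, however large the variance. This is consistent with the extension to continuous noise in~\cite[Remark~1]{PJL}, where the resulting bound grows with $d$.

\subsection{Gradient descent with sparse or discrete noise}

Suppose each coordinate is perturbed only with probability $q$, so that $\nu=(1-q)\delta_0+qN(0,\sigma^2/q)$. Then $\theta=1-q$, and
\[
\E f'(\xi)=\frac q{\sigma^2}\E[\xi f(\xi)]+(1-q)f'(0).
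\]
Hence~\eqref{eq:CR} holds with $\kappa=q/\sigma$ and $\rho=\sqrt{1-q}$. For full-batch gradient descent on a $\beta$-smooth loss with $q\ge4\eta\beta$, we have $Q\le4/q$, and so
\[
|\gen|\le\frac{8\eta L}n\Big(\frac{\sqrt T}\sigma+\frac Kq\Big).
\]
It is thus enough to perturb a random fraction $4\eta\beta$ of the coordinates. The critical equation $(1+\eta\beta)^2(1-q)=1$ has the same form as the threshold for scalar Kalman filtering with lost observations~\cite{Sin}.

The algorithm in Theorem~\ref{thm:lower} uses specially designed maps $g_t$. The next result shows that the threshold persists for plain gradient descent, with one fixed loss used for both training and testing.

\begin{theorem}\label{thm:gd}
Let $\nu$ be a distribution on $\R$ whose atoms lie in a lattice $h\mathbb Z$ and have total mass $\alpha$. Suppose $(1+\eta\beta)^2\alpha>1$. There are $c,C>0$, depending only on $\alpha$ and $\eta\beta$, such that the following holds. For every $n$, there exist a dimension $d$, a distribution $\mu$, a point $W_0$, a time $T\le Cn$, and a $\sqrt\beta$-Lipschitz, $\beta$-smooth loss with values in $[0,1]$, for which
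\[
W_t=W_{t-1}-\eta\nabla L_S(W_{t-1})+\xi_t,\qquad\xi_t\sim\nu^{\otimes d},
\]
has $\gen\ge c$.
\end{theorem}

If the non-atomic part of $\nu$ has a lower semicontinuous density, then $\theta=\alpha$. Below the threshold, the error at any time $T=O(n)$ is then $O(n^{-1/2})$, so the threshold is sharp for gradient descent. Rademacher noise has $\alpha=1$ and lies above the threshold at every positive stepsize.

\section{Conclusion}\label{sec:conclusion}

For Lipschitz algorithms, the worst-case protection that additive noise gives against overfitting is determined by its profile. The degeneracy decides whether this protection lasts for order $n^2$ steps or order $\log n$ steps.

Several questions remain. Our lower bounds use a large dimension, which we have not quantified. The two bounds match for full batches, but may differ for other schedules, and we do not cover the data-dependent sampling allowed in~\cite{PJL}. For plain gradient descent, we have shown sharpness only for the mixtures discussed after Theorem~\ref{thm:gd}. Other singular noise may do better there, because it can become smooth as it accumulates. Finally, the sampling noise of SGD depends on the data and the iterate, and it would be interesting to find the analogue of the profile for such noise.

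\appendix

\section{Proofs of supporting lemmas to Theorems~\ref{thm:upper} and~\ref{thm:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
(a) and (c). Monotonicity is clear, and $\Gamma_\nu(x,y)\le y$ is Jensen's inequality. Scaling a family gives homogeneity, and joining two families gives superadditivity. Together these imply concavity. For $x,y>0$, we also have $\Gamma_\nu(x,y)=y\Gamma_\nu(x/y,1)\ge\theta(\nu)y$.

For a unit vector $u$, let $f_R(w)=R\sin(\langle u,w\rangle/R)$. Then $\|\nabla f_R\|\le1$, $\Var f_R(\xi)\le\min\{R^2,\Var\langle u,\xi\rangle\}$, and $\E\nabla f_R(\xi)\to u$ as $R\to\infty$. Hence $\Gamma_\nu(x,1)\to1$ as $x\to\infty$, and $\Gamma_\nu(\sigma^2,1)=1$ under the hypothesis of (c). Positivity and (c) follow by homogeneity and monotonicity.

(b) Functions of one block show that $\Gamma_{\nu^{\otimes m}}\ge\Gamma_\nu$. Conversely, given $f$ on $(\R^k)^m$, let $f^{(j)}$ be obtained by integrating out all blocks except the $j$th. After centering, these are the projections of $f$ onto mutually orthogonal subspaces of $L^2(\nu^{\otimes m})$, so $\sum_j\Var f^{(j)}\le\Var f$. Jensen's inequality gives $\sum_j\E\|\nabla f^{(j)}\|^2\le\E\|\nabla f\|^2$. Finally, $\sum_j\|\E\nabla f^{(j)}\|^2=\|\E\nabla f\|^2$. Apply this to each member of a family.

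(d) Apply the hypothesis to each member of a family and use Minkowski's inequality.

(e) Choose $x_0>0$ with $\Gamma_\nu(x_0,1)\le\rho^2$. If $x\le x_0y$, then $\Gamma_\nu(x,y)\le\rho^2y$. Otherwise, $\Gamma_\nu(x,y)\le y\le x/x_0$. So $\kappa=x_0^{-1/2}$ works.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:readout}]
Center a nearly optimal family and shrink it slightly. This gives $f_1,\dots,f_q\in C_b^\infty$ with mean zero under $\nu$, such that
\[
\sum_i\Var f_i\le x,\qquad y':=\sum_i\E\|\nabla f_i\|^2<y,\qquad a':=\sum_i\|\E\nabla f_i\|^2>0,
\]
and $M|\sqrt{a'}-\sqrt a|\le\delta/2$. Let $r=\lfloor m/q\rfloor$, and label $qr$ of the blocks as $w_{ij}$, for $i\le q$ and $j\le r$. Define
\[
H_0(w)=\frac1{\sqrt r}\sum_{i,j}f_i(w_{ij}),\qquad e_{ij}=\frac{\E\nabla f_i}{\sqrt{ra'}},\qquad N=H_0(\xi),
\]
with $e$ equal to zero on the other blocks. Then $\|e\|=1$, $\E N=0$, and $\Var N\le x$.

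The Hessian of $H_0$ is block diagonal, so its operator norm is at most $C_0/\sqrt r$, with $C_0$ independent of $m$. By the law of large numbers, $\langle\nabla H_0(\xi),e\rangle\to\sqrt{a'}$ and $\|\nabla H_0(\xi)\|^2\to y'$ in probability as $m\to\infty$. Taylor's theorem then gives, in probability and uniformly in $|s|\le M$,
\begin{equation}\label{eq:lln}
H_0(\xi+se)-N-\sqrt{a'}\,s\to0,\qquad\|\nabla H_0(\xi+se)\|\to\sqrt{y'} .
\end{equation}

It remains to make $H_0$ globally Lipschitz. Fix $c\in(\sqrt{y'},\sqrt y)$ and $R=\sqrt{2x/\delta}+M\sqrt a+\delta$, and let
\[
D=\{w:|H_0(w)|\le R,\ \|\nabla H_0(w)\|\le c\}.
\]
Take $w,w'\in D$. If $\|w-w'\|\ge2R/\sqrt y$, then $|H_0(w)-H_0(w')|\le2R\le\sqrt y\|w-w'\|$. Otherwise, Taylor's theorem at $w$ gives
\[
|H_0(w)-H_0(w')|\le\Big(c+\frac{C_0R}{\sqrt{ry}}\Big)\|w-w'\|\le\sqrt y\,\|w-w'\|
\]
for large $m$. Thus $H_0$ is $\sqrt y$-Lipschitz on $D$, and
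\[
H(w)=\inf_{w'\in D}\big\{H_0(w')+\sqrt y\,\|w-w'\|\big\}
\]
is a $\sqrt y$-Lipschitz function that agrees with $H_0$ on $D$. We have $|N|\le\sqrt{2x/\delta}$ with probability at least $1-\delta/2$. Combining this with~\eqref{eq:lln}, for large $m$ the following holds with probability at least $1-\delta$: for all $|s|\le M$, we have $\xi+se\in D$ and $|H_0(\xi+se)-\sqrt a\,s-N|\le\delta$.
\end{proof}

\section{Details for the examples}

\subsection{Spherical noise with random batches}

\begin{proof}[Proof of Theorem~\ref{thm:sphere}]
The statement is invariant under rescaling of $w$, so take $r=1$ and $\sigma=d^{-1/2}$. Assume $c\le\frac12$, so that $d\ge4$. The universal constant $C$ may change from line to line.

\emph{Shifting the sphere.} Let $\zeta$ be uniform on the unit sphere and $0<\|u\|\le\sigma$. The ray in direction $\zeta$ meets the unit sphere centered at $u$ at the point $R\zeta$, where
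\[
R=\langle u,\zeta\rangle+\gamma,\qquad\gamma=\sqrt{1-\|u\|^2+\langle u,\zeta\rangle^2}.
\]
Here $\gamma$ is the cosine of the angle between the ray and the normal. Radial projection therefore gives $\E f(\zeta+u)=\E[Jf(R\zeta)]$, where $J=R^{d-1}/\gamma$ and $\E J=1$. We have
\[
J\le\frac{e^{(d-1)\langle u,\zeta\rangle}}{\sqrt{1-\|u\|^2}},\qquad|R-1|\le|\langle u,\zeta\rangle|+\|u\|^2 .
\]
The standard bound $\E e^{\langle w,\zeta\rangle}\le e^{\|w\|^2/(2d)}$ gives $\E J^2\le1+Cd\|u\|^2$, $\|J\|_4\le C$, and $\|R-1\|_4\le C\|u\|/\sqrt d$. Hence
\begin{equation}\label{eq:sph1}
\|J-1\|_2\le\frac{C\|u\|}\sigma,\qquad\|J(R-1)\|_2\le\frac{C\|u\|}{\sqrt d}.
\end{equation}
On the event $\mathcal B=\{\Lambda|R-1|>\sigma\}$, we have $|\langle u,\zeta\rangle|/\|u\|>1/\Lambda-\sigma\ge1/(2\Lambda)$. So $\mathbb P(\mathcal B)\le2e^{-d/(8\Lambda^2)}$, and
\begin{equation}\label{eq:sph2}
\E[J\mathbf 1_{\mathcal B}]\le\frac\Lambda\sigma\|J(R-1)\|_2\sqrt{\mathbb P(\mathcal B)}\le\frac{C\|u\|}\sigma\,\varepsilon,\qquad\varepsilon:=e^{-d/(16\Lambda^2)}.
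\end{equation}

\emph{A backward recursion.} Fix $z$ and samples $S,S'$ whose only differing entries are $z_i$ and $z_i'$. For $\lambda\in[0,1]$, run the algorithm with all $Tb$ data points drawn independently from
\[
\mu_\lambda=\frac1n\sum_j\delta_{z_j}+\frac\lambda n(\delta_{z_i'}-\delta_{z_i}).
\]
Write $W_t=X_t+\xi_t$ with $X_t=\Phi_t(W_{t-1})$, where the maps $\Phi_t$ are now random. Define $f_T=\ell(\cdot,z)$, $h_t(x)=\E f_t(x+\zeta)$, $f_{t-1}(w)=\E h_t(\Phi_t(w))$, and
\[
A_t(x)=\sup_{0<\|u\|\le\sigma}\frac{|h_t(x+u)-h_t(x)|}{\|u\|}\le K\Lambda^{T-t}.
\]
By the projection formula,
\[
h_t(x+u)-h_t(x)=\E[(J-1)f_t(x+\zeta)]+\E\big[J\big(f_t(x+R\zeta)-f_t(x+\zeta)\big)\big].
\]
For $t<T$, the last difference is at most $1$ in absolute value on $\mathcal B$. Off $\mathcal B$, it is at most $\Lambda|R-1|\,\E[A_{t+1}(\Phi_{t+1}(x+\zeta))\mid\zeta]$. Thus~\eqref{eq:sph1} and~\eqref{eq:sph2} give
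\[
A_t(x)\le\frac C\sigma\Big(\sqrt{\Var f_t(x+\zeta)}+\varepsilon\Big)+\frac{C\Lambda}{\sqrt d}\,\big\|A_{t+1}(\Phi_{t+1}(x+\zeta))\big\|_2 .
\]
For $t=T$, the same bound holds with $CK/\sqrt d$ as the last term. The sequence $h_1(X_1),f_1(W_1),h_2(X_2),\dots$ is a martingale in $[0,1]$, so $\sum_t\E\Var(f_t(W_t)\mid X_t)\le\frac14$. Choose $c$ so that $C\Lambda/\sqrt d\le\frac12$. Setting $x=X_t$, taking $L^2$ norms, and summing over $t$, we obtain
\begin{equation}\label{eq:sph3}
\sum_{t=1}^T\|A_t(X_t)\|_2\le C\Big(\frac{\sqrt T+T\varepsilon}\sigma+\frac K{\sqrt d}\Big).
\end{equation}

\emph{Changing one data point.} The expected loss is a polynomial in $\lambda$. By the product rule,
\[
\frac d{d\lambda}\E\ell(W_T,z)=\frac1n\sum_{t=1}^T\sum_{j=1}^b\E\big[h_t(X_{t,j}')-h_t(X_{t,j})\big],
\]
where $X'_{t,j}$ and $X_{t,j}$ are obtained from $X_t$ by replacing the $j$th draw at time $t$ with $z_i'$ and $z_i$, respectively. Both points lie within $2\eta L/b\le\sigma$ of $X_t$. The derivative is therefore at most $\frac{4\eta L}n\sum_t\E A_t(X_t)$ in absolute value. Apply~\eqref{eq:sph3}, integrate over $\lambda$, and use Lemma~\ref{lem:stab}.
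\end{proof}

\subsection{The degeneracy on the line}

\begin{proof}[Proof of Proposition~\ref{prop:line}]
Let $\mathcal N$ be a Lebesgue-null Borel set carrying the singular part of $\nu$, and let $A=(U\cap\{\pi>0\})\setminus\mathcal N$. Then $U\setminus A$ is Lebesgue-null and $\nu(A)=\int_U\pi$. We show that $\theta(\nu)=\nu(A^c)$.

\emph{Upper bound.} Let $\chi\in C_c^\infty(U)$ and $\varphi=\mathbf 1_A\chi/\pi$. For $f\in C_b^\infty$, integration by parts gives
\[
\E f'(\xi)=-\int(f-\E f(\xi))\chi'\,dx+\E[f'(\xi)(1-\varphi(\xi))].
\]
By Cauchy--Schwarz, \eqref{eq:CR} holds with
\[
\kappa^2=\int_U\frac{(\chi')^2}\pi\,dx<\infty,\qquad\rho^2=\nu(A^c)+\int_U\frac{(\pi-\chi)^2}\pi\,dx .
\]
In particular, $\theta(\nu)\le\rho^2$. Since $dx/\pi$ is a Radon measure on $U$, the space $C_c^\infty(U)$ is dense in $L^2(U,dx/\pi)$, which contains $\pi$. So the last integral can be made arbitrarily small.

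\emph{Lower bound.} Let $\mathcal G$ be the closure of $\{(f,f'):f\in C_c^\infty(\R)\}$ in $L^2(\nu)^2$, and let $(s,h)$ be orthogonal to $\mathcal G$. Then the distributional derivative of $h\nu$ is the finite measure $s\nu$. Hence $h\nu=\chi\,dx$ for a function $\chi$ of bounded variation. It follows that $h=0$ $\nu$-a.e.\ on $\mathcal N$, and that $\chi=h\pi$ Lebesgue-a.e.

If $\chi$ is continuous and nonzero at $x$, then $1/\pi=h^2\pi/\chi^2$ is integrable near $x$, so $x\in U$. Since $\chi$ has at most countably many discontinuities, it vanishes Lebesgue-a.e.\ outside $U$. Thus $h=0$ $\nu$-a.e.\ on $A^c$.

This shows that $(0,\mathbf 1_{A^c})\in(\mathcal G^\perp)^\perp=\mathcal G$. So there are $f_j\in C_c^\infty$ with $f_j\to0$ and $f_j'\to\mathbf 1_{A^c}$ in $L^2(\nu)$. If $\nu(A^c)>0$, the functions $f_j/\|f_j'(\xi)\|_2$ show that $\Gamma_\nu(x,1)\ge\nu(A^c)$ for every $x>0$. If $\nu(A^c)=0$, there is nothing to prove.
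\end{proof}

\subsection{Overfitting by gradient descent}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
As in~\cite{SSSS}, the instances are random binary masks. Gradient descent will amplify the coordinates selected by unusually many training points, and store the result in displacements from the lattice. Write $\Lambda=1+\eta\beta$.

\emph{A deterministic recursion.} Let $\bar z\sim\frac1n\mathrm{Bin}(n,\frac12)$. For $\delta>0$ and $s\in[0,1]$, define recursively
\[
G_t(s)=\frac{\beta\delta^2}2\,\alpha^t\prod_{r=0}^{t-1}(1+\eta\beta\omega_rs)^2,\qquad\omega_t=\exp\big(-\E[\bar zG_t(\bar z)]\big),\qquad u_t=\E G_t(\bar z).
\]
Choose $\epsilon>0$, and then an integer $M\ge1$, depending only on $\alpha$ and $\eta\beta$, such that
\[
\lambda:=\alpha(1+\eta\beta e^{-\epsilon})^2>1,\qquad\left(\frac{1+\frac34\eta\beta e^{-\epsilon}}{1+\eta\beta e^{-\epsilon}}\right)^{2M}\le\frac1{18}.
\]
Choose $\delta$ so that $u_0=\epsilon\Lambda^{-2Mn}$, and let $T$ be the first time at which $u_T\ge\epsilon$.

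For $t<T$, we have $\omega_t\ge e^{-\epsilon}$ and $\epsilon>u_t\ge2^{-n}G_t(1)\ge2^{-n}\lambda^tu_0$. Hence $T\le Cn$. Since $u_{t+1}\le\Lambda^2u_t$, we also have $T\ge Mn$ and $\epsilon\le u_T\le\Lambda^2\epsilon$. For $s\le\frac34$, the choice of $M$ gives
\[
G_T(s)\le18^{-n}G_T(1)\le9^{-n}u_T .
\]
So $\E[\bar zG_T(\bar z)]\ge\frac34\cdot\frac89u_T=\frac23u_T$, and
\begin{equation}\label{eq:gap}
e^{-u_T/2}-\omega_T\ge\min_{\epsilon\le u\le\Lambda^2\epsilon}\big(e^{-u/2}-e^{-2u/3}\big)=:2c>0 .
\end{equation}

\emph{The loss.} Fix an even, nonnegative, compactly supported $C^2$ function $\psi_0$ with $\psi_0(x)=x^2/2$ on $[-1,1]$ and $-\frac14\le\psi_0''\le1$. One is obtained by letting $x^2/2$ level off to a constant and then decay slowly to zero. Let $\tau=\delta\Lambda^T/\sqrt d$. For large $d$, let $\psi$ be the $h$-periodic function equal to $\tau^2\psi_0(x/\tau)$ on $[-h/2,h/2]$. Since $\psi\ge0$ and $\psi''\le1$, we have $(\psi')^2\le2\psi$.

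Let $\mu$ be uniform on $\{0,1\}^d$, write $z(j)$ for the $j$th bit of $z$, and set
\[
\ell(w,z)=e^{-P(w,z)},\qquad P(w,z)=\beta\sum_{j=1}^dz(j)\,\psi(w_j).
\]
Then $\|\nabla P\|^2\le2\beta P$, so $\|\nabla\ell\|^2\le2\beta Pe^{-2P}\le\beta$. The Hessian $e^{-P}(\nabla P\nabla P^\top-\nabla^2P)$ has eigenvalues between $-\beta$ and $\beta e^{-P}(2P+\frac14)\le\beta$. So $\ell$ has the required regularity.

\emph{The limit $d\to\infty$.} Keep $n$, $T$, and $\delta$ fixed, and let every coordinate of $W_0$ equal $\delta/\sqrt d$. Put $D_t=W_t-(\xi_1+\dots+\xi_t)$. Then
\[
D_{t+1,j}=D_{t,j}+\eta\beta\,\psi'(W_{t,j})\,b_{t,j},\qquad b_{t,j}=\frac1n\sum_{i=1}^nz_i(j)\,\ell(W_t,z_i)\in[0,1].
\]
Since $\psi'=O(\tau)$, we have $|D_{t,j}|=O(\tau)$ uniformly in $j$ and $t\le T$.

Call coordinate $j$ \emph{intact} at time $t$ if $\xi_{1,j},\dots,\xi_{t,j}\in h\mathbb Z$. This event has probability $\alpha^t$. For an intact coordinate, induction gives
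\[
D_{t,j}=\frac\delta{\sqrt d}\prod_{r=0}^{t-1}(1+\eta\beta b_{r,j})\in(0,\tau],\qquad\psi(W_{t,j})=\tfrac12D_{t,j}^2 .
\]
Given that a coordinate is not intact, its accumulated noise has no atoms, so it lies within $O(\tau)$ of the lattice with probability $o(1)$. As $\psi=O(\tau^2)=O(1/d)$, these coordinates contribute $o(1)$ to $P(W_t,z)$ in expectation.

We claim that $\ell(W_t,z_i)\to\omega_t$ in probability, for every $i$ and $t\le T$. Suppose this holds at all times $r<t$. Then $b_{r,j}-\omega_r\bar z_j\to0$ in probability, uniformly in $j$, where $\bar z_j=\frac1n\sum_iz_i(j)$. The law of large numbers over $j$, together with the exchangeability of $z_1(j),\dots,z_n(j)$, gives $P(W_t,z_i)\to\E[\bar zG_t(\bar z)]$. This proves the claim.

For an independent test point $Z$, the same argument gives $P(W_T,Z)\to u_T/2$. By bounded convergence, $\gen\to e^{-u_T/2}-\omega_T$. By~\eqref{eq:gap}, we have $\gen\ge c$ for all large $d$.
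\end{proof}

\end{document}
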